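# ON THE OPTIMAL ACCURACY OF TIME-INVARIANT AND TIME-VARYING STATE-SPACE APPROXIMATIONS OF SQUARED EXPONENTIAL GAUSSIAN PROCESSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how accurately a Kalman filter with $n$ states can reproduce the law of noisy measurements of a univariate squared exponential (SE) Gaussian process with unit hyperparameters. The error is the Kullback–Leibler divergence per measurement, in the worst case over all finite sets of inputs. Inputs may be repeated, and the model may depend on them. For time-invariant models, that is, for rational spectral densities, the optimal error is $e^{-n/m_{\rm inv}+o(n)}$. This is also their optimal mean square error for the process itself. For general time-varying linear Gaussian models the optimal error is $e^{-n/m_{\rm var}+o(n)}$. We identify both constants and prove that $m_{\rm var}<m_{\rm inv}$. Thus time-invariant models are exponentially suboptimal in the worst case, although the process is stationary. Numerically, the two rates are about $15.94^{-n}$ and $40.73^{-n}$. The same constants give sharp thresholds for the number of states needed to match $N$ measurements in total variation.

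***Index Terms*—** Gaussian process regression, state-space approximation, squared exponential, time-varying Kalman filter, canonical correlation, weighted rational approximation

## 1. INTRODUCTION

Consider the Gaussian process (GP) regression model [1]

$$f\sim \mathrm{GP}(0,k),\qquad k(t,t')=e^{-(t-t')^2/2},\qquad y_j=f(t_j)+\epsilon_j, \tag{1}$$

with independent standard Gaussian errors $\epsilon_j$. The spectral density of $f$ is $S(\omega)=\sqrt{2\pi}\,e^{-\omega^2/2}$. A *design* $\mathbf t$ is a list of real inputs $t_1\le\dots\le t_N$. The measurements have the law $P_{\mathbf t}=\mathrm N(0,\mathbf K+\mathbf I)$, where $\mathbf K=(k(t_i,t_j))$. This law determines the marginal likelihood and all predictions of some measurements from others.

The state-space approach [2] replaces (1) by a *time-invariant model*

$$\mathrm d\mathbf x=\mathbf A\mathbf x\,\mathrm dt+\mathbf L\,\mathrm d\boldsymbol\beta,\qquad y_j=\mathbf H\mathbf x(t_j)+\epsilon_j. \tag{2}$$

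Here $\boldsymbol\beta$ is a Brownian motion, $\mathbf A$ is stable, and $\mathbf x(t)\in\mathbb R^n$ is the stationary solution. Choosing such a model amounts to approximating $S$ by a rational function. The Kalman filter applies equally to any *time-varying model*

$$\mathbf x_j=\mathbf A_j\mathbf x_{j-1}+\mathbf q_j,\qquad y_j=\mathbf H_j\mathbf x_j+\epsilon_j,\qquad \mathbf x_j\in\mathbb R^n, \tag{3}$$

with independent zero mean Gaussian $\mathbf x_0,\mathbf q_j,\epsilon_j$. In both classes we let the variances of the $\epsilon_j$ be arbitrary and depend on $j$.

Särkkä and Piché [3] proved that Taylor, Padé and central limit approximations of $S$ converge, and compared their errors numerically as functions of $n$. For the Taylor series they noted the spectral error bound $O(2^{-n})$ of [4]. Later work covers convergence for general covariance functions [5, 6], rates for Matérn processes [7], and exponential sums for the Gaussian [8, 9]. Divergence bounds for low-rank methods appear in [10, 11].

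The strongest bound for (2) that we can extract from the literature comes from Gonchar and Rakhmanov [12]. They showed that the best uniform rational approximation of $e^{-x}$ on $\mathbb R_+=[0,\infty)$ has Halphen's rate $(9.289\ldots)^{-n}$, and refinements appear in [13, 14]. After a positive shift and a low-order taper, this gives the same rate as an upper bound for the errors defined below. It leaves open what the best Kalman filter can do.

Our aim is to answer that question. Let

$$D_n^{\rm inv}=\sup_{N,\mathbf t}\ \inf_Q\ \frac1N\,\mathrm{KL}(P_{\mathbf t}\,\|\,Q), \tag{4}$$

where $Q$ runs over the measurement laws of the $n$-state models (2). Define $D_n^{\rm var}$ in the same way from (3). Let $e_n$ be the infimum of $\sup_t\mathrm E|f(t)-\mathbf H\mathbf x(t)|^2$ over the $n$-state models (2) and all couplings with $f$. Theorems 3.2, 4.1 and 5.1 show that

$$D_n^{\rm inv}=e^{-n/m_{\rm inv}+o(n)},\quad e_n=e^{-n/m_{\rm inv}+o(n)},\quad D_n^{\rm var}=e^{-n/m_{\rm var}+o(n)},\quad m_{\rm var}<m_{\rm inv}. \tag{5}$$

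Numerically, $m_{\rm inv}\approx0.3611$ and $m_{\rm var}\approx0.2698$. The gap arises on designs that combine many sampling densities. A time-invariant model must serve all of them with one spectral density, even when it is tuned to the design.

Our rational approximants follow the free-pole interpolation scheme of [12], with a Riemann–Hilbert analysis as in [13]. The new ingredients are the weighted problems that govern (4), their solution by conformal mapping, and the arguments that connect them to state-space models.

Below, $C$ and $c$ denote positive constants, $I(\cdot\,;\cdot)$ is mutual information, and TV is total variation distance.

## 2. GENERAL BOUNDS FOR THE DIVERGENCE

This section contains two general theorems, one for the upper bounds and one for the lower bounds. The first combines truncation of canonical variates [15, 16] with a sequential sweep of the kind used for time-varying systems and tensor trains [17, 18].

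**Theorem 2.1** (Sequential truncation). *Let $Y_1,\dots,Y_M$ be vectors of dimension at most $\ell$ with a nonsingular zero mean joint Gaussian law $P$. Let $\rho_i$ be the $(n+1)$th largest canonical correlation between $Y_{\le i}$ and $Y_{>i}$, or zero if there is none. Then there is a zero mean Gaussian law $Q$ under which each $\mathrm{Cov}(Y_{\le i},Y_{>i})$ has rank at most $n$, and*

$$\mathrm{KL}(P\|Q)\le\sum_i\min\Big\{-\frac\ell2\log(1-\rho_i^2),\ I(Y_i;Y_{\ne i})\Big\}. \tag{6}$$

*Proof.* Let $\xi_0$ be empty. Let $\xi_i$ consist of the $n$ leading canonical variates of $(\xi_{i-1},Y_i)$ against $Y_{>i}$, or of all variates if there are fewer. Put $Q=\prod_iP(Y_i\mid\xi_{i-1})$. Under $Q$ the future depends on $Y_{\le i}$ only through $\xi_i$, which gives the rank bound.

Write $a_i=I(Y_{>i};Y_{\le i}\mid\xi_i)$, $c_i=I(Y_{>i};Y_{<i}\mid\xi_{i-1},Y_i)$ and $\delta_i=I(Y_{>i};\xi_{i-1},Y_i)-I(Y_{>i};\xi_i)$. The chain rule gives

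$$a_i=c_i+\delta_i,\qquad a_{i-1}=c_i+I(Y_i;Y_{<i}\mid\xi_{i-1}).$$

Since $a_0=a_M=0$, we get $\mathrm{KL}(P\|Q)=\sum_iI(Y_i;Y_{<i}\mid\xi_{i-1})=\sum_i\delta_i$.

Step $i$ discards at most $\ell$ canonical correlations, each at most $\rho_i$ by interlacing. This gives the first bound on $\delta_i$. Interlacing also gives $I(Y_{>i};\xi_i)\ge I(Y_{>i};\xi_{i-1})$, so $\delta_i\le I(Y_{>i};Y_i\mid\xi_{i-1})\le I(Y_i;Y_{\ne i})$. □

**Theorem 2.2** (Testing by blocks). *Let $\mathbf C\succ0$, and partition its indices into blocks $B$ such that $\mathbf C\preceq2\,\mathrm{diag}(\mathbf C_B)$. If $\mathrm{TV}(\mathrm N(0,\mathbf C),\mathrm N(0,\mathbf C'))\le1-c$, then*

$$\sum_B\theta_B^2\le C_0,\qquad \theta_B=\|\mathbf C_B^{-1/2}(\mathbf C'_B-\mathbf C_B)\mathbf C_B^{-1/2}\|, \tag{7}$$

*where $\|\cdot\|$ is the operator norm and $C_0$ depends only on $c$.*

*Proof.* Let $\lambda_j$ be the eigenvalues of $\mathbf C^{-1/2}\mathbf C'\mathbf C^{-1/2}$. The Hellinger affinity $\prod_j(2\sqrt{\lambda_j}/(1+\lambda_j))^{1/2}$ is at least $c$. This confines the $\lambda_j$ to a compact subset of $(0,\infty)$ and then bounds $\sum_j(\lambda_j-1)^2$. Normalizing $\mathbf C'-\mathbf C$ by $\mathrm{diag}(\mathbf C_B)$ instead of $\mathbf C$ at most doubles the Frobenius norm. Keeping only the diagonal blocks gives (7). □

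## 3. WEIGHTED RATIONAL APPROXIMATION OF THE EXPONENTIAL

Both problems lead to approximating $e^{-\Lambda x}$ on $\mathbb R_+$ within the tolerance $e^{-\Lambda V(x)}$, where $\Lambda$ is large and

$$V(x)=b+p+(1-p)\min(x,1). \tag{8}$$

In this section we find the degree $m(p,b)\Lambda$ that this requires.

For $-1<p<1$ and $d>0$, remove from the plane the quadrant $\{\mathrm{Re}\,w\ge1,\ \mathrm{Im}\,w\le0\}$, the slit $\{p-is:s\ge d\}$, and their images under $w\mapsto-w$. The remaining domain $\Pi$ is simply connected, and its Riemann maps onto the unit disc that fix $0$ are odd. Squaring one and applying a Möbius map gives an even two-to-one map $z(w)$ of $\Pi$ onto the upper half-plane $\mathbb H$. We normalize it so that the horizontal sides, the slits and the vertical sides go to $(-\infty,0)$, $(0,1)$ and $(1,\infty)$, respectively.

The inverse $w(z)$ has one branch point $\zeta=z(0)$, which is also its only zero. Put

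$$R(z)=\sqrt{(z-\zeta)(z-\bar\zeta)},\qquad \phi(z)=\int_\zeta^zw\,\mathrm dz,\qquad u=\mathrm{Re}\,\phi.$$

The functions $w,R,\phi$ are *odd*, meaning that they change sign around $\zeta$. Along the real axis we use the branch with $R>0$, with $w<-1$ for $x<0$, and with

$$w(x)=v(x)-i\pi h(x)\quad(x>0),\qquad v=p\ \text{on }(0,1),\quad v=1\ \text{on }(1,\infty). \tag{9}$$

By construction $h>0$. Schwarz reflection at the corners of $\Pi$ gives convergent local expansions with $w=O(z^{-1/2})$ at $0$, $w=O(\log(z-1))$ at $1$, and $w=1+O(z^{-3/2})$ at infinity on the branch continued from $x>1$. Define

$$b=-u(1),\qquad m=\frac12\int_0^\infty h\,\mathrm dx.$$

Then $u(x)=x-V(x)$ on $\mathbb R_+$, with $V$ as in (8). Finally, set

$$I_\pm=\int_0^\infty\frac{\mathrm dx}{\sqrt x\,R(\pm x)},\qquad \lambda=\frac{\pi I_-}{I_+},\qquad \mathrm d\mu=\frac{\mathrm dx}{I_+\sqrt x\,R(x)}\ \text{ on }\mathbb R_+.$$

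**Lemma 3.1.** *We have $\mathrm{Im}\,\phi=\pi m$ on the negative axis, and*

$$\int_0^\infty\Big(\frac{x\,v(x)}{R(x)}-1\Big)\frac{\mathrm dx}{\sqrt x}=0, \tag{10}$$

$$\lambda m=b+\int v\,\mathrm d\mu. \tag{11}$$

*The pair $(p,b)$ is a local coordinate system for the family of domains, and in it*

$$\frac{\partial m}{\partial b}=\frac1\lambda,\qquad \frac{\partial m}{\partial p}=\frac1\lambda\int_0^1(1-x)\,\mathrm d\mu>0. \tag{12}$$

*Proof.* On the negative axis $\mathrm{Im}\,\phi$ is a constant $a$. Along the positive axis it decreases to $a-2\pi m$. Continuation along a large semicircle, where $\phi=z+\text{const}+o(1)$, reaches the negative axis on the other branch. Hence $a-2\pi m=-a$.

The function $\sqrt{-z}\,w/R$ is analytic in $\mathbb H$, real on the negative axis, and vanishes at infinity. Cauchy's formula and (9) give

$$\frac{\sqrt{-z}\,w(z)}{R(z)}=\frac1\pi\int_0^\infty\frac{\sqrt x\,v(x)}{R(x)(z-x)}\,\mathrm dx. \tag{13}$$

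The left side is $-(-z)^{-1/2}+O(z^{-3/2})$ at infinity. Subtract $\pi^{-1}\int_0^\infty x^{-1/2}(z-x)^{-1}\mathrm dx=-(-z)^{-1/2}$ and compare the coefficients of $1/z$. This gives (10).

Let $\chi$ be a bounded odd analytic function with $\mathrm{Im}\,\chi=\pi a$ on the negative axis. The integral of $\chi/(\sqrt zR)$ over the real line vanishes, and its real part reads

$$\int\mathrm{Re}\,\chi\,\mathrm d\mu=-\lambda a. \tag{14}$$

For $\chi=\phi-zw$ we have $a=m$ and $\mathrm{Re}\,\chi=-b-v$ on $\mathbb R_+$. This gives (11).

Equation (10) is linear in $p$ with a positive coefficient. So $p$ is a real-analytic function of $\zeta$, and by (13) so are $w$, its local expansions, $b$ and $m$. In particular $\zeta$ determines $(p,d)$. Also $\zeta$ is continuous in $(p,d)$, because it is determined by the harmonic measures at $w=0$ of the three parts of $\partial\Pi$. By invariance of domain, $\zeta$ is a local coordinate.

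Let a dot denote a directional derivative in $\zeta$ at fixed $z$. The function $\dot\phi$ is odd and bounded, so (14) gives $\lambda\dot m=\int\dot V\mathrm d\mu$. Suppose that $\dot p=\dot b=0$. Then $\dot m=0$, and $\dot\phi^2$ is a bounded analytic function in $\mathbb H$ that is real on $\mathbb R$ and zero at $\zeta$. Hence $\dot\phi\equiv0$. Since $\phi$ vanishes to the exact order $(z-\zeta)^{3/2}$, this forces $\dot\zeta=0$. Thus $(p,b)$ are local coordinates, and (12) follows from (8). □

**Lemma 3.2.** *Let $0\le p\le\frac12$, $b\ge0$ and $p+b>0$. Exactly one $d>0$ gives this value of $b$, so $m=m(p,b)$ is well defined. For $p=0$ we have $|\zeta|<1$ when $b$ is small and $|\zeta|>1$ when $b$ is large.*

*Proof.* By Lemma 3.1, $b$ is continuous and strictly monotone in $d$. The function $\phi-(z-1)w=\int_0^w(1-z)\,\mathrm dw$ has real part $-b$ on $\mathbb R_+$. Integrating to the tip of the slit gives

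$$b=\int_0^p(\mathrm{Re}\,z(s)-1)\,\mathrm ds+\int_0^d\mathrm{Im}\,z(p-is)\,\mathrm ds. \tag{15}$$

We locate $z(w)$ by harmonic measure. A Brownian motion started at a real point of the strip $|\mathrm{Re}\,w|<1$ leaves the strip through the vertical sides of $\Pi$ with probability $\frac12$. So $\mathbb R_+$ has harmonic measure at least $\frac12$ at $z(s)$, that is, $\mathrm{Re}\,z(s)\ge0$.

Let $d\to\infty$. Locally uniformly in $w$, the harmonic measure of the slits tends to zero, and that of the horizontal sides has a limit in $(0,1)$. Hence $\mathrm{Im}\,z(w)\to\infty$. Thus $|\zeta|\to\infty$, and $b\to\infty$ by (15).

Let $d\to0$. The harmonic measure of the slits stays bounded below along the path in (15), so $z$ stays bounded there and the second integral tends to zero. If $p=0$, then $b\to0$. The harmonic measure of the slits at $0$ then tends to one, so eventually $|\zeta|<1$. If $p>0$, apply the Brownian argument to the strip $|\mathrm{Re}\,w|<p$ in the limit domain $d=0$. It shows that $[0,1]$ has harmonic measure at least $\frac12$ at $z(s)$ for $0\le s<p$. So $z(s)$ lies in the disc with diameter $[0,1]$, and $b$ has a negative limit. □

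The next theorem is proved in Appendix A. It permits a small perturbation of the exponential, which we will need for sampled processes.

**Theorem 3.1** (Nearly equioscillating approximants). *Fix $(p,b)$ as in Lemma 3.2, and let $\Lambda=n/m(p,b)\to\infty$. Let $0\le F(x)\le e^{-\Lambda x}$ on $\mathbb R_+$, where $F$ depends on $n$. Assume that on each fixed disc about the origin, $F$ is analytic for large $n$ and $F(z)e^{\Lambda z}\to1$ uniformly. Then there are real rational functions $r$ of type $(n-1,n)$, without poles on $\mathbb R_+$, with the following properties.*

1. *Uniformly on $\mathbb R_+$, the bound $|(F-r)^{(j)}(x)|\le e^{-\Lambda V(x)+o(\Lambda)}(1+x)^{-1-j}$ holds for $j=0$. If $F=e^{-\Lambda x}$, it also holds for $j=1,2$.*
2. *For each $\varepsilon>0$ and all large $n$, a fixed compact subset of $(0,\infty)$ contains at least $2(1-\varepsilon)n$ disjoint intervals of length $c/n$ on which $F-r$ has alternating signs and $|F-r|\ge e^{-\Lambda V-o(\Lambda)}$.*

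We can now define the two constants:

$$m_{\rm inv}=m(\tfrac12,0),\qquad m_{\rm var}=\sup_{b>0}\frac{m(0,b)}{1+2b}. \tag{16}$$

Let $\mathsf K$ and $\mathsf E$ be the complete elliptic integrals, and write $\kappa'=\sqrt{1-\kappa^2}$.

**Theorem 3.2** (The two constants). *The supremum in (16) is attained at some $b_*>0$, and*

$$m_{\rm var}=\frac{\mathsf K(\kappa)}{2\pi\mathsf K(\kappa')},\qquad\text{where}\quad \mathsf K(\kappa)=2\mathsf E(\kappa)+2\kappa'. \tag{17}$$

*Furthermore, $m_{\rm var}<m_{\rm inv}$.*

*Proof.* Let $p=0$. By (11) and (12), the derivative of $m/(1+2b)$ has the sign of $1-2\mu((1,\infty))$. The measure $\mu$ is invariant under $x\mapsto|\zeta|^2/x$, so this is the sign of $1-|\zeta|$. By Lemma 3.2 the supremum is attained, at a point with $|\zeta|=1$. By (11) its value is $1/(2\lambda)$.

Put $\kappa'=\sin(\frac12\arg\zeta)$ and $s=\sqrt x-1/\sqrt x$, so that $R^2/x=s^2+4\kappa'^2$. Then (10) becomes

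$$\int_0^\infty\left(\frac{s+(s^2+2)/\sqrt{s^2+4}}{\sqrt{s^2+4\kappa'^2}}-2\right)\mathrm ds=0.$$

The substitution $s=2\cot\varphi$ evaluates the left side as $\mathsf K(\kappa)-2\mathsf E(\kappa)-2\kappa'$. This expression increases with $\kappa$, so its root is unique. The same substitutions give $I_+=2\mathsf K(\kappa)$ and $I_-=2\mathsf K(\kappa')$, which proves (17).

By (12) there is $p\in(0,\frac12)$ with $m(p,b_*)>m(0,b_*)$. Apply Theorem 3.1 to the exponential with parameters $(p,b_*)$, degree $n$ and scale $\Lambda$. Apply it also with parameters $(\frac12,0)$ and degree $\tilde n=\lceil m_{\rm inv}(1+2b_*+\varepsilon)\Lambda\rceil$. Rescale both functions to approximate $e^{-X}$. By (8), the second tolerance is at most $e^{-\varepsilon\Lambda/2}$ times the first for all $X\ge0$.

The difference of the two functions therefore has at least $2(1-\varepsilon)n-1$ sign changes. Its numerator has degree less than $n+\tilde n$. Letting $n\to\infty$ and then $\varepsilon\to0$ gives $m_{\rm inv}\ge m(p,b_*)/(1+2b_*)>m_{\rm var}$. □

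## 4. TIME-INVARIANT MODELS

We first describe the designs used in both lower bounds. Given $\Lambda$, put $\Delta=\Lambda^{-2}$ and $J=\lceil e^{\sqrt\Lambda}\rceil$. A *block of multiplicity $\nu$* is a translate of the sites $j\Delta$, $-J\le j<J$, each measured $\nu$ times. Our designs consist of such blocks and one further group that holds any remaining inputs. We place the groups far enough apart for Theorem 2.2 to apply.

Within a block, the averages of the measurements at each site have a Toeplitz covariance matrix. Its symbol is $\Phi_0+1/\nu$, where

$$\Phi_0(\vartheta)=c_\Delta\sum_{j\in\mathbb Z}e^{-(\vartheta+2\pi j)^2/(2\Delta^2)}=c_\Delta F(x)+O(e^{-\Lambda^3}),\qquad x=\frac{1-\cos\vartheta}{\Lambda\Delta^2}. \tag{18}$$

Here $c_\Delta=\sqrt{2\pi}/\Delta$, and $F(x)=e^{-\vartheta^2/(2\Delta^2)}$ for $|\vartheta|\le\pi$, extended by zero to larger $x$. We have $F\le e^{-\Lambda x}$, and $F(z)=\exp(-\Lambda z+O(\Lambda^{-2}))$ on fixed discs. So Theorem 3.1 applies to $F$. Its alternation intervals correspond to arcs of $(0,\pi)$ of length at least $\Lambda^{-3}$.

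**Theorem 4.1** (Optimal time-invariant models). *We have*

$$\lim_{n\to\infty}(D_n^{\rm inv})^{1/n}=\lim_{n\to\infty}e_n^{1/n}=e^{-1/m_{\rm inv}}.$$

*Moreover, let $0<\delta<m_{\rm inv}$ and $n\le(m_{\rm inv}-\delta)\log N$. Then there are designs of size $N$ for which $\inf_Q\mathrm{TV}(P_{\mathbf t},Q)\to1$ as $N\to\infty$, the infimum being over all $n$-state models (2).*

*Proof. Upper bound.* Apply Theorem 3.1 with $(p,b)=(\frac12,0)$ and $F=e^{-\Lambda x}$. It gives $|r-F|\le\eta\sqrt F+\eta^2$, where $\eta^2=\eta_0^2/(1+x)$ and $\eta_0^2=e^{-\Lambda+o(\Lambda)}$. The function $\tilde r=r+3\eta^2$ is positive and has type $(n,n+1)$. Treating $F\ge\eta^2$ and $F<\eta^2$ separately, we get

$$(\sqrt{\tilde r}-\sqrt F)^2\le\min\{|\tilde r-F|,\ |\tilde r-F|^2/F\}\le25\eta^2.$$

By spectral factorization [2], $\tilde S(\omega)=\sqrt{2\pi}\,\tilde r(\omega^2/(2\Lambda))$ is the spectral density of a model with $n+1$ states. Drive both spectral representations by the same white noise, as in [19]. Then

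$$e_{n+1}\le\frac1{2\pi}\int\big(\sqrt{\tilde S}-\sqrt S\big)^2\,\mathrm d\omega\le e^{-\Lambda+o(\Lambda)},\qquad \Lambda=n/m_{\rm inv}.$$

For any coupling, give the model unit noise variances and condition on both paths. Joint convexity of the divergence then gives $D_n^{\rm inv}\le e_n/2$.

*Lower bound.* Fix a small $\varepsilon>0$. Put $n_1=\lfloor m_{\rm inv}\log N/(1+3\varepsilon)\rfloor$ and $\Lambda=n_1/m_{\rm inv}$. For each $l=1,\dots,\lceil\Lambda\rceil$, use $\lceil e^{(1+2\varepsilon)\Lambda-l}\rceil$ blocks of multiplicity $\nu_l=\lceil e^l\rceil$. This takes fewer than $N$ inputs when $N$ is large.

Suppose that, along a subsequence, some model has $\mathrm{TV}\le1-c$. By (7), for each $l$ one of these blocks has relative error

$$\theta_l\le Ce^{(l-\Lambda)/2-\varepsilon\Lambda}.$$

Contrasts between measurements at one site contain only noise. Taking the trace over them shows that the mean noise variance of the model at each site of this block is within $\theta_l$ of one.

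Let $\Phi_1$ be the symbol of the sampled process $\mathbf H\mathbf x(j\Delta)$. It is a nonnegative rational function of $x$, of type $(n,n)$, with no poles for real $\vartheta$. Comparing site averages gives

$$\Big|\int|a|^2(\Phi_1-\Phi_0)\,\mathrm d\vartheta\Big|\le2\theta_l\int|a|^2(\Phi_0+1/\nu_l)\,\mathrm d\vartheta \tag{19}$$

for every polynomial $a$ in $e^{i\vartheta}$ of degree at most $J$. In particular $\int\Phi_1\le C$.

Let $r$ be the approximant of degree $n_1$ to the function $F$ in (18), with $(p,b)=(\frac12,0)$. Take an alternation arc with midpoint $\vartheta_0$, corresponding to $x_0$. Choose $a$ proportional to $(1+e^{i(\vartheta-\vartheta_0)})^J$ with $\int|a|^2=1$. Outside the arc, $|a|^2\le e^{-\Lambda^2}$. For $l=\lceil\Lambda\min(x_0,1)\rceil$, the right side of (19) is at most

$$e^{-(\Lambda+l)/2-\varepsilon\Lambda+o(\Lambda)}=e^{-\Lambda V(x_0)-\varepsilon\Lambda+o(\Lambda)}.$$

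This is exponentially smaller than $c_\Delta|F-r|$ on the arc. Hence the integral of $|a|^2(\Phi_1-c_\Delta r)$ over the arc has the sign of $F-r$, and $\Phi_1-c_\Delta r$ takes that sign somewhere on the arc.

Counting zeros in $x$ gives $n+n_1\ge2(1-\varepsilon)n_1-1$. For small $\varepsilon$ this contradicts the assumed bound on $n$, so the total variation tends to one. Pinsker's inequality now gives $D_n^{\rm inv}\ge1/N$ for $N=\lceil e^{n/(m_{\rm inv}-\delta)}\rceil$ and large $n$. Let $\delta\to0$. □

## 5. TIME-VARYING MODELS

At each time, a time-varying model only needs to serve the local sampling density. The parameter $b$ in (16) indexes that density, and $b_*$ is the hardest case.

**Theorem 5.1** (Optimal time-varying models). *We have*

$$\lim_{n\to\infty}(D_n^{\rm var})^{1/n}=e^{-1/m_{\rm var}}.$$

*Moreover, let $0<\delta<m_{\rm var}$ and $n\le(m_{\rm var}-\delta)\log N$. Then there are designs of size $N$ for which $\inf_Q\mathrm{TV}(P_{\mathbf t},Q)\to1$ as $N\to\infty$, the infimum being over all $n$-state models (3).*

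*Proof. Upper bound.* Fix a small $\varepsilon>0$, let $\Lambda$ be large, and put $n_0=\lceil m_{\rm var}\Lambda\rceil$. All estimates will be uniform in the design. For each cell $[i-1,i)$ that contains $N_i\ge1$ inputs, put

$$\nu_i=\sum_j(1+|t_j-i|)^{-2}.$$

Then $N_i\le4\nu_i$ and $\sum_i\nu_i\le4N$. Let $\rho_i$ be the $(n_0+1)$th canonical correlation between the measurements with $t_j<i$ and those with $t_j\ge i$. We claim that

$$\rho_i^2\le\tau\nu_i,\qquad \tau=e^{-(1-2\varepsilon)\Lambda}. \tag{20}$$

For fixed $b>0$, apply Theorem 3.1 to the exponential with $p=0$ and degree $\lfloor m(0,b)\Lambda/(1+2b)\rfloor\le n_0$. The scale is $\Lambda_b=\Lambda/(1+2b)+O(1)$. Put $S_b(\omega)=\sqrt{2\pi}\,r(\omega^2/(2\Lambda_b))$. At positive lags its inverse Fourier transform is an exponential polynomial of order at most $n_0$. So the corresponding kernel matrix $\mathbf K_b$ has a past–future block of rank at most $n_0$.

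Let $\psi$ be a fixed smooth step function of $\omega^2/2-\Lambda_b$, rising from $0$ to $1$ on $[0,1]$. Property 1 gives

$$|(1-\psi)(S-S_b)|\le e^{-b\Lambda_b+o(\Lambda)}S.$$

It also bounds the $L^1$ norms of $\psi(S-S_b)$ and of its second derivative by $e^{-(1+b)\Lambda_b+o(\Lambda)}$. The inverse transform of this second part at lag $s$ is therefore at most $e^{-(1+b)\Lambda_b+o(\Lambda)}(1+|s|)^{-2}$. Moreover,

$$\sum_{t_j<i\le t_l}(1+|t_j-t_l|)^{-4}\le\nu_i^2.$$

Let $\mathbf a^{\mathsf T}\mathbf y$ and $\mathbf c^{\mathsf T}\mathbf y$ be unit variance combinations of past and future measurements. Use the Cauchy–Schwarz inequality in frequency for the first part and the Frobenius norm for the second. This gives

$$|\mathbf a^{\mathsf T}(\mathbf K-\mathbf K_b)\mathbf c|\le e^{-b\Lambda_b+o(\Lambda)}(1+\nu_ie^{-\Lambda_b}).$$

The right side bounds $\rho_i$. Since $2b\Lambda_b=\Lambda-\Lambda_b+O(1)$,

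$$\rho_i^2\le e^{-\Lambda+o(\Lambda)}\big(e^{\Lambda_b}+\nu_i^2e^{-\Lambda_b}\big).$$

Use finitely many $b$ such that the numbers $1/(1+2b)$ are $\varepsilon$-dense in $[0,1]$. If $\nu_i\le e^\Lambda$, the value with $\Lambda_b$ closest to $\log\nu_i$ gives (20). For larger $\nu_i$, (20) is trivial.

Next put $\ell=\lceil\Lambda/\sqrt{\log\Lambda}\rceil$. In each cell, project the measurements onto the polynomials of degree less than $\ell$ evaluated at its inputs. Let $Y_i$ be orthonormal coordinates of the projection, and let $Z$ collect the complementary orthonormal coordinates of all cells. We have $\mathrm E|f^{(\ell)}|^2=(2\ell-1)!!$, so the Taylor remainder on a cell has mean square at most $2^\ell/\ell!$. Conditioning on $f$ and using convexity gives

$$\mathrm E\,\mathrm{KL}\big(P_{Z\mid Y}\,\|\,\mathrm N(0,\mathbf I)\big)\le N2^\ell/\ell!\le Ne^{-2\Lambda}.$$

Apply Theorem 2.1 to the $Y_i$ with rank $n_0$. Their canonical correlations also satisfy (20). If $\tau\nu_i\le\frac12$, the $i$th term of (6) is at most $\ell\tau\nu_i$. Otherwise we use

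$$I(Y_i;Y_{\ne i})\le I(Y_i;f)\le\tfrac\ell2\log(1+4\nu_i)\le\ell\tau\nu_i\log(1+2/\tau).$$

Let $Q$ give $Y$ the resulting law and make $Z$ independent and standard Gaussian. Then $\mathrm{KL}(P_{\mathbf t}\|Q)\le Ne^{-(1-3\varepsilon)\Lambda}$.

Under $Q$, each $\mathrm{Cov}(y_{\le j},y_{>j})$ has rank at most $n_0+\ell$, because a cut inside a cell adds at most $\ell$. Take as the state $y_j$ together with a basis for the predictions $\mathrm E_Q[y_l\mid y_{\le j}]$, $l>j$. This state is a linear function of the previous state and the $j$th innovation. So $Q$ is the law of a model (3) with $n_0+\ell+1=m_{\rm var}\Lambda+o(\Lambda)$ states, which proves the upper bound.

*Lower bound.* Take $(p,b)=(0,b_*)$ and $m=m(0,b_*)$. Put $n_1=\lfloor m\log N/(1+2b+3\varepsilon)\rfloor$ and $\Lambda=n_1/m$. Use $\lceil e^{2(b+\varepsilon)\Lambda}\rceil$ blocks of multiplicity $\nu=\lceil e^\Lambda\rceil$.

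Suppose that some model has $\mathrm{TV}\le1-c$ along a subsequence. By (7), one block has relative error $\theta\le Ce^{-(b+\varepsilon)\Lambda}$. The past–future covariances of the model have rank at most $n$. Hence, under $P_{\mathbf t}$, the $(n+1)$th canonical correlation between the site averages in the two halves of this block is at most $\theta$.

We now pass to an infinite block. Put $\Phi=\Phi_0+1/\nu=|G|^2$, where $G$ is outer in $z=e^{i\vartheta}$. By (18), $\mathrm{Re}\,\Phi\ge1/(2\nu)$ and $|\log\Phi|\le C\Lambda$ for $|\mathrm{Im}\,\vartheta|\le\Lambda^{-6}$. Thus $|\log G|\le C\Lambda^7$ in the strip of half this width. The $j$th Fourier coefficients of $1/G$ and $\bar G/G$ are then at most $\exp(C\Lambda^7-|j|\Lambda^{-6}/2)$.

In $L^2(\Phi\,\mathrm d\vartheta/2\pi)$, the future and the past have the orthonormal bases $z^j/G$, $j\ge0$, and $\bar z^{\,l}/\bar G$, $l\ge1$. Their inner products form the Hankel matrix of $\bar G/G$ (cf. [20]). Truncating this matrix and the series of $1/G$ at $J/2$ causes errors $O(e^{-\Lambda^2})$, and the truncated basis vectors are supported in the block. So the $(n+1)$th singular value $\rho$ of the Hankel matrix satisfies

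$$\rho\le Ce^{-(b+\varepsilon)\Lambda}.$$

By the Adamyan–Arov–Krein theorem [21], $\rho$ is the minimum $L^\infty$ distance from $\bar G/G$ to the sums of an $H^\infty$ function and a rational function with at most $n$ poles, all in the open disc. Multiplying a minimizer by $G^2$ gives a function $\Psi$ of the same kind with $|\Psi-\Phi|\le\rho\Phi$ on the circle.

Let $r$ be the approximant of degree $n_1$ to the function $F$ in (18), and put $\Phi_r=c_\Delta r(x)+1/\nu$. By property 1, $\Phi/\Phi_r\to1$ uniformly on the circle. The function $\Phi_r$ is rational in $z$, of degree at most $2n_1$, and invariant under $z\mapsto1/z$. So it has at most $n_1$ zeros in the disc. Hence $\chi=\Psi/\Phi_r$ has at most $n+n_1$ poles there, and $|\chi-\Phi/\Phi_r|\le2\rho$ on the circle.

Let $\chi_-$ be the sum of the principal parts of $\chi$ in the disc. On the circle, $g=\chi-\chi_--\overline{\chi_-}$ is an $H^\infty$ function with $|\mathrm{Im}\,g|\le2\rho$. Thus $\|g-\mathrm{Re}\,g(0)\|_2\le C\rho$. The function

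$$\chi_1=\chi_-+\overline{\chi_-}+\mathrm{Re}\,g(0)-1$$

is real on the circle and rational of degree at most $2(n+n_1)$. It satisfies $\|\chi_1-(\Phi/\Phi_r-1)\|_2\le C\rho$.

By property 2, each half circle contains at least $2(1-\varepsilon)n_1$ arcs of length at least $\Lambda^{-3}$ on which $\Phi/\Phi_r-1$ alternates in sign, with modulus at least $e^{-b\Lambda-o(\Lambda)}$. So $\chi_1$ takes the same sign somewhere on each arc. Counting zeros gives $2(n+n_1)\ge4(1-\varepsilon)n_1-2$, a contradiction for small $\varepsilon$. The lower bound on $D_n^{\rm var}$ follows from Pinsker's inequality as before. □

**Corollary 5.1** (Sharp thresholds). *Let $n=\lfloor a\log N\rfloor$ with $a>0$ fixed. For time-invariant models, $\sup_{\mathbf t}\inf_Q\mathrm{TV}(P_{\mathbf t},Q)$ over designs of size $N$ tends to $0$ if $a>m_{\rm inv}$ and to $1$ if $a<m_{\rm inv}$. The same holds for time-varying models with $m_{\rm var}$. In particular, for $m_{\rm var}<a<m_{\rm inv}$ there are designs on which a time-varying model has distance tending to $0$, while the best time-invariant model has distance tending to $1$.*

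*Proof.* Above the relevant threshold $ND_n\to0$, and Pinsker's inequality applies. The rest is contained in Theorems 3.2, 4.1 and 5.1. □

## 6. NUMERICAL EVALUATION OF THE RATES

The decimal values in this section are numerical and are not used in the proofs. Equation (17) gives $\kappa\approx0.9618$. For comparison, Halphen's constant comes from the equation $\mathsf K=2\mathsf E$.

To evaluate $m_{\rm inv}$, integrate $z^j\phi/(\sqrt zR^3)$ over the real line, as in the derivation of (14). This gives

$$\int_0^\infty\frac{x^j(V(x)-x)}{\sqrt x\,R(x)^3}\,\mathrm dx=\pi m\int_{-\infty}^0\frac{x^j\,\mathrm dx}{\sqrt{-x}\,R(x)^3},\qquad j=0,1. \tag{21}$$

With $(p,b)=(\frac12,0)$, equations (10) and (21) are three real equations for $\zeta$ and $m$. They give $\zeta\approx0.581+0.416\,i$ and $m_{\rm inv}\approx0.3611$.

| Model | Divergence per measurement, up to $e^{o(n)}$ | States for $N$ measurements | Status |
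|---|---|---|---|
| Taylor series, from [3, 4] | $2^{-n}$ | $1.443\log N$ | upper bound |
| Best uniform spectrum, from [12] | $9.289^{-n}$ | $0.4487\log N$ | upper bound |
| Best time-invariant | $15.94^{-n}$ | $0.3611\log N$ | exact |
| Best time-varying | $40.73^{-n}$ | $0.2698\log N$ | exact |

Asymptotically, time variation saves about a quarter of the states.

## 7. CONCLUSION AND DISCUSSION

We have found the exact exponential rates at which time-invariant and time-varying Kalman filters can approximate the law of noisy SE measurements, in the worst case over designs. Both rates are faster than the one given by best uniform approximation of the spectral density. The time-varying rate is strictly the faster of the two, so no choice of rational spectral density is optimal.

The results concern the state dimension, and we have not analyzed the cost or conditioning of computing the model matrices. The separation uses repeated inputs at many sampling densities, and we claim none for equispaced data. The time-varying models depend on the design and describe the measurements rather than the latent path. For the path itself, the argument of Section 4 bounds the uniform mean square error of any $n$-state Gauss–Markov model below by $2D_n^{\rm var}$. Its optimal rate therefore lies between our two rates, and its exact value remains open.

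## A. PROOF OF THEOREM 3.1

*The contour.* The function $|u|$ is single-valued and subharmonic in $\mathbb H$. Its zero set is smooth except at $\zeta$, where three arcs meet. It contains no closed curve, by the maximum principle. On the real axis, $u$ vanishes at $1+b$ and at exactly one point $x_-<0$, since $u(0)<0$ and $u'<-1$ on the negative axis. Near these two points and near infinity, $\partial_xu=\mathrm{Re}\,w$ does not vanish, so the zero set has exactly one end at each. The three arcs from $\zeta$ therefore run to $x_-$, to $1+b$ and to infinity.

Let $\gamma$ be the first arc together with its mirror image. Continue $w$ and $\phi$ from the positive axis to $\mathbb H\setminus\gamma$, and extend them to the lower half-plane by reflection. Then $w_++w_-=0$ on $\gamma$, and $u<0$ on both sides of $\gamma$. In the region between the other two arcs, $u>0$.

Within that region, join $\zeta$ to a point $t_0\in\mathbb H$ with $\mathrm{Re}\,t_0=L:=b+2$. Let $\Gamma$ be the symmetric contour from $t_0$ to $\zeta$, along $\gamma$, and on to $\bar t_0$. Put

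$$\tilde F(z)=\frac1{2\pi i}\int_\Gamma\frac{F(t)}{t-z}\,\mathrm dt.$$

Close $\Gamma$ within $\mathrm{Re}\,t\ge L$, crossing the real axis at $L+2$ if $x\le L+1$ and at $L$ otherwise. This gives

$$|F(x)-\tilde F(x)|\le Ce^{-L\Lambda}/(1+x),\qquad x\ge0. \tag{22}$$

For $F=e^{-\Lambda z}$ the same bound holds on the discs $|z-x|\le(1+x)/\Lambda$. Since $V\le L-1$, it suffices to approximate $\tilde F$.

*The nodes.* Define $x_1<\dots<x_{2n}$ by $\Lambda\int_0^{x_j}h=j-\frac12$, and put

$$\Omega(z)=\prod_{j}\frac{x_j-z}{1+x_j},\qquad U(z)=\int_0^\infty\log\frac{x-z}{1+x}\,h(x)\,\mathrm dx.$$

For $z\notin\mathbb R_+$, the logarithm is an absolutely continuous function of the quantile of $x$. The midpoint rule for such a function has error $o(1/n)$. Hence $\Omega e^{-\Lambda U}\to1$ locally uniformly off $\mathbb R_+$.

Near $\mathbb R_+$ we use $\xi(z)=z/(1+z)$ and write

$$\log|\Omega e^{-\Lambda U}|=\sum_j\log|\xi(z)-\xi(x_j)|-\Lambda\int_0^\infty\log|\xi(z)-\xi(x)|\,h(x)\,\mathrm dx. \tag{23}$$

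The image of $h\,\mathrm dx$ on $[0,1]$ has a density in $L^{3/2}$, and hence a continuous potential. Truncating the logarithm from below and using weak convergence of the nodes shows that (23) is at most $o(\Lambda)$, uniformly for bounded $\xi(z)$.

Suppose that $z$ lies in a fixed compact subset of $(0,\infty)$, at distance at least $c/n$ from all nodes. Then (23) is at least $-C\log n$. To see this, set aside the nearest node on each side of $z$. Every other term of the sum is at least the integral over the adjacent gap nearer to $z$, and the logarithm is negative throughout.

*Normalization.* Put $g'=\frac12(1+U'-w)$. By (9), $U'$ and $w$ have the same jump across $\mathbb R_+$, and the singularities of $g'$ at $0$ and $1$ are removable. So $g'$ is analytic off $\gamma$, with $g'\sim m/z$ at infinity. Since $\Lambda m=n$, the function $G=\exp(\Lambda\int g')$ is single-valued and zero-free off $\gamma$. We normalize it by $G\sim z^n$. Comparing logarithmic derivatives gives a constant $c_n\ne0$ such that

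$$G^2e^{-\Lambda(z+U)}=c_ne^{-\Lambda\phi},\qquad G_+G_-e^{-\Lambda(z+U)}=c_n\ \text{ on }\gamma. \tag{24}$$

Near $\Gamma$, the weight $W=F/\Omega$ equals $\chi e^{-\Lambda(z+U)}$, where $\chi$ is analytic and $\chi\to1$ uniformly.

*The Riemann–Hilbert problem.* Following [22], we seek a matrix $\mathbf Y$, analytic off $\Gamma$ and at most logarithmically singular at its ends, such that

$$\mathbf Y_+=\mathbf Y_-\begin{pmatrix}1&W\\0&1\end{pmatrix},\qquad \mathbf Y=(\mathbf I+O(1/z))\,z^{n\sigma_3},\qquad \sigma_3=\mathrm{diag}(1,-1).$$

A solution is unique. Its entry $Y_{11}$ is a monic polynomial of degree $n$, real by symmetry. The entry $Y_{12}=O(z^{-n-1})$ is the Cauchy integral of $Y_{11}W$.

Set $\mathbf T=c_n^{-\sigma_3/2}\mathbf YG^{-\sigma_3}c_n^{\sigma_3/2}$. By (24), its jump on $\Gamma\setminus\gamma$ is unit upper triangular with entry $\chi e^{-\Lambda\phi}$. Its jump on $\gamma$ is

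$$\begin{pmatrix}1&0\\e^{\Lambda\phi_-}/\chi&1\end{pmatrix}\begin{pmatrix}0&\chi\\-1/\chi&0\end{pmatrix}\begin{pmatrix}1&0\\e^{\Lambda\phi_+}/\chi&1\end{pmatrix}.$$

Move the outer factors onto the sides of a thin lens around $\gamma$. By the signs of $u$, all jumps except the middle one are exponentially close to $\mathbf I$ outside small discs about $\zeta$ and $\bar\zeta$. The middle jump with $\chi=1$ is solved by

$$\mathbf M=\frac12\begin{pmatrix}\beta+\beta^{-1}&-i(\beta-\beta^{-1})\\i(\beta-\beta^{-1})&\beta+\beta^{-1}\end{pmatrix},\qquad \beta=\Big(\frac{z-\bar\zeta}{z-\zeta}\Big)^{1/4},\quad \beta(\infty)=1.$$

We use two standard results [23, Ch. 7], [24].

- If $\phi^{2/3}$ is conformal at an endpoint, as it is here, the Airy parametrix solves the above jumps with $\chi=1$ in a small disc. It equals $(\mathbf I+O(1/n))\mathbf M$ on the boundary of the disc.
- If a problem normalized by $\mathbf I$ at infinity has jumps uniformly $\mathbf I+o(1)$ on a fixed bounded piecewise smooth contour, it is solvable for large $n$. Away from the contour the solution is $\mathbf I+o(1)/(1+|z|)$.

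Multiplying the Airy parametrices on the right by $\chi^{-\sigma_3/2}$ gives the exact jumps in the discs. Divide by these matrices in the discs and by $\mathbf M$ elsewhere. The remaining jumps are $\mathbf I+o(1)$. So $\mathbf Y$ exists for large $n$, and $\mathbf T=(\mathbf I+o(1)/(1+|z|))\mathbf M$ on the discs $|z-x|\le(1+x)/\Lambda$, $x\ge0$. Since $\beta^4\ne1$ at finite points, we have there

$$|T_{11}|\asymp1,\qquad |T_{12}|\asymp(1+|z|)^{-1}.$$

*The error.* The function

$$Y_{11}\tilde F-\Omega Y_{12}=\frac1{2\pi i}\int_\Gamma\frac{Y_{11}(z)\Omega(t)-Y_{11}(t)\Omega(z)}{t-z}\,W(t)\,\mathrm dt$$

is a real polynomial. It is $O(z^{n-1})$ at infinity, so its degree is less than $n$. Let $r$ be its quotient by $Y_{11}$. Then $r$ has no poles on $\mathbb R_+$, and

$$\tilde F-r=\Omega\,c_nG^{-2}\,T_{12}/T_{11}.$$

This function changes sign on $\mathbb R_+$ exactly at the nodes. By (24),

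$$|\tilde F-r|\asymp\frac{|\Omega e^{-\Lambda U}|\;e^{\Lambda(u-\mathrm{Re}\,z)}}{1+|z|}. \tag{25}$$

The function $u-\mathrm{Re}\,z$ is continuous, has a limit at infinity, and equals $-V$ on $\mathbb R_+$. Property 1 follows from (22), (25), the upper bound for (23), and Cauchy's estimates on the discs.

For property 2, choose compact intervals in $(0,1)$ and $(1,\infty)$ that together carry all but a fraction $\varepsilon/2$ of $h\,\mathrm dx$. On them the gaps between nodes have length comparable to $1/n$. Take a central interval of each gap, omitting one if necessary to keep the signs alternating. The claim follows from (22), (25) and the lower bound for (23). □

## B. REFERENCES

[1] C. E. Rasmussen and C. K. I. Williams, *Gaussian Processes for Machine Learning*, MIT Press, 2006.

[2] J. Hartikainen and S. Särkkä, "Kalman filtering and smoothing solutions to temporal Gaussian process regression models," in *Proc. MLSP*, 2010.

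[3] S. Särkkä and R. Piché, "On convergence and accuracy of state-space approximations of squared exponential covariance functions," in *Proc. MLSP*, 2014.

[4] E. B. Saff and R. S. Varga, "Convergence of Padé approximants to $e^{-z}$ on unbounded sets," *J. Approx. Theory*, vol. 13, 1975.

[5] T. Karvonen and S. Särkkä, "Approximate state-space Gaussian processes via spectral transformation," in *Proc. MLSP*, 2016.

[6] J. Loper, D. Blei, J. P. Cunningham, and L. Paninski, "A general linear-time inference method for Gaussian processes on one dimension," arXiv:2003.05554.

[7] D. Bolin, V. Mehandiratta, and A. B. Simas, "Linear cost and exponentially convergent approximation of Gaussian Matérn processes on intervals," arXiv:2410.13000.

[8] S. Jiang, "A fast Gauss transform in one dimension using sum-of-exponentials approximations," arXiv:1909.09825.

[9] G. Plonka, Y. Riebe, and A. Cuyt, "Approximation by short exponential sums with geometric error decay based on Gauss quadrature," arXiv:2606.03855.

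[10] D. R. Burt, C. E. Rasmussen, and M. van der Wilk, "Rates of convergence for sparse variational Gaussian process regression," in *Proc. ICML*, 2019.

[11] C. Daskalakis, P. Dellaportas, and A. Panos, "How good are low-rank approximations in Gaussian process regression?," arXiv:2004.01584.

[12] A. A. Gonchar and E. A. Rakhmanov, "Equilibrium distributions and the rate of rational approximation of analytic functions," *Math. USSR-Sb.*, vol. 62, pp. 305–348, 1989.

[13] A. I. Aptekarev, "Sharp constants for rational approximations of analytic functions," *Sb. Math.*, vol. 193, pp. 1–72, 2002.

[14] A. P. Magnus and J. Meinguet, "Strong asymptotics of the best rational approximation to the exponential function on a bounded interval," *Sb. Math.*, vol. 215, pp. 1666–1719, 2024.

[15] H. Akaike, "Markovian representation of stochastic processes by canonical variables," *SIAM J. Control*, vol. 13, 1975.

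[16] U. B. Desai and D. Pal, "A transformation approach to stochastic model reduction," *IEEE Trans. Automat. Control*, vol. 29, 1984.

[17] P. Dewilde and A.-J. van der Veen, *Time-Varying Systems and Computations*, Kluwer, 1998.

[18] I. V. Oseledets, "Tensor-train decomposition," *SIAM J. Sci. Comput.*, vol. 33, 2011.

[19] R. M. Gray, D. L. Neuhoff, and P. C. Shields, "A generalization of Ornstein's $\bar d$ distance with applications to information theory," *Ann. Probab.*, vol. 3, 1975.

[20] N. P. Jewell and P. Bloomfield, "Canonical correlations of past and future for time series: definitions and theory," *Ann. Statist.*, vol. 11, 1983.

[21] V. M. Adamyan, D. Z. Arov, and M. G. Krein, "Analytic properties of the Schmidt pairs of a Hankel operator and the generalized Schur–Takagi problem," *Mat. Sb.*, vol. 86, pp. 34–75, 1971.

[22] A. S. Fokas, A. R. Its, and A. V. Kitaev, "The isomonodromy approach to matrix models in 2D quantum gravity," *Comm. Math. Phys.*, vol. 147, 1992.

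[23] P. Deift, *Orthogonal Polynomials and Random Matrices: A Riemann–Hilbert Approach*, Courant Lecture Notes 3, 1999.

[24] P. Deift, T. Kriecherbauer, K. T.-R. McLaughlin, S. Venakides, and X. Zhou, "Strong asymptotics of orthogonal polynomials with respect to exponential weights," *Comm. Pure Appl. Math.*, vol. 52, 1999.
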